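# The value of a broadcast in distributed sparse quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening-then-estimation methods pay for two kinds of communication: the votes that local machines send to a master, and the screening set that the master broadcasts. We determine how the accuracy of sparse quantile regression depends on both. Each of $M$ machines holds $n$ observations and sends $B$ bits. The master broadcasts $D$ bits in total, over any number of rounds, and shared randomness is free. For an $s$-sparse coefficient vector of bounded norm in dimension $p$, under standard density and moment conditions, the minimax squared error is of order
$$
\min\Big[1,\ \frac{s}{Mn}\Big\{\log p+\frac pB\log\Big(2+\frac BD\Big)\Big\}\Big].
$$
This holds when $s\le\sqrt p$, $Mn$ is at most polynomial in $p$, $s\log p\lesssim B\le p$, $D\gtrsim s\log^2p$ and $M\gtrsim (p/B)\log^3p+\log^5p$. The rate is attained by signed voting on random pools of covariates. A much shorter broadcast has a different effect. If $s\ge2$, $2s\le B\le cp$ and $D+\log_2M\le(s/12)\log_2(p/B)$, the error is at least of order $\min\{n^{-1}\log(p/B),s^{-2}\}^2$. Thus exponentially many machines can fail to replace a broadcast of about $s$ indices.

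## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) is often fitted to data held on many machines. Distributed methods for sparse QR typically exchange gradients, at a cost of about $p$ numbers per machine in each round (Chen et al., 2020; Tan et al., 2022; Wang and Shen, 2024; Yang et al., 2026). Voting reduces this cost. Amiraz et al. (2022) and Fonseca and Nadler (2023) studied it for sparse means and linear regression under minimum signal conditions.

Chang et al. (2026) developed signed voting for QR without such a condition. Each machine reports the indices and signs of its large debiased statistics. The master broadcasts the coordinates with large vote totals, and their coefficients are then averaged across machines. The analysis bounds the sizes of both the local and the global screening sets, and so accounts for communication in both directions.

Those bounds suggest that a short broadcast costs accuracy. Write $N=Mn$, and choose the local threshold so that a machine sends about $B$ bits of votes, where $s\log p\lesssim B\le p^{1-\epsilon}$ and $M\ge p/B$. Theorem 2 of Chang et al. (2026) then gives a squared error of order $sp/(NB)+s\delta_n^2$, where $\delta_n$ is a local remainder that does not decrease with $M$. In this regime, their Proposition 2 guarantees a global set of size $O(s)$ when $\delta_n^2\gtrsim p\log(p/s)/(NB)$. The error bound is then at least of order $sp\log(p/s)/(NB)$.

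Existing lower bounds do not say whether this extra factor is needed. Braverman et al. (2016) let every machine read all earlier messages at no charge. For sparse means of binary product distributions, Acharya et al. (2022), building on that work and on Acharya et al. (2023), showed that unrestricted interaction saves a factor of up to $\log(p/s)$ over no interaction. These results concern unlimited feedback and no feedback. Screening-then-estimation lies between the two, which leads to the question of this paper: *how much accuracy does a broadcast of a given length buy?*

We give two answers. First, in the range stated in the abstract, the price of a limited broadcast is the factor $\log(2+B/D)$, up to constants (Theorems 1 and 2). It depends on the ratio of the two budgets and not on the dimension. A total broadcast as long as one machine's message therefore gives the full benefit of interaction. With $O(s)$ words of $\log p$ bits per machine and a broadcast of $O(s\log^2p)$ bits, the factor $\log(p/s)$ above disappears. The lower bound covers any number of rounds and allows machines to reuse their data. We know of no earlier tight bound for sparse estimation as a function of both budgets.

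Second, QR needs a broadcast of a certain minimum length. If $D$ is below a small multiple of $s\log(p/B)$, the error has a floor that persists until the number of machines is exponential in $s\log(p/B)$ (Theorem 3). This holds even with known, independent covariates and Lipschitz error densities.

The procedure combines known ideas: random signed hashing (Charikar et al., 2002), adaptive elimination of groups of coordinates (Haupt et al., 2011; Indyk et al., 2011; Davenport and Arias-Castro, 2012; Malloy and Nowak, 2014), unbiased coarse quantization (for example, Luo, 2005), and iterative hard thresholding (Blumensath and Davies, 2009; Jain et al., 2014). The main new tool is Proposition 2, a limited-feedback version of the hide-and-seek bounds of Shamir (2014) and Braverman et al. (2016). Exponential gaps between interactive and noninteractive learning were found by Kasiviswanathan et al. (2011), using parities, and by Dagan and Feldman (2020). Theorem 3 places a parity inside a regular QR model and measures the gap in broadcast bits. Its moment argument is related to that of Gavinsky et al. (2007).

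*Notation.* Write $[d]=\{1,\ldots,d\}$ and $L=\log p$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_{(k)}=\max_{|T|\le k}\|v_T\|$. Let $\Phi_\tau(u)=\Phi\{u+\Phi^{-1}(\tau)\}$ be the unit-variance normal distribution function with $\tau$-quantile zero, and let $\phi_\tau$ be its density. Constants $c,C>0$ may change from line to line. They depend only on $\tau$, the constants in Condition 1 and the exponent $\iota$ introduced in Section 3.

## 2 Methodology

### 2.1 Distributed QR with two budgets

Each of $M$ machines holds $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, independently of the other machines, where $x_1\equiv1$ and
$$
y=x^{\mathsf T}\beta^*+\varepsilon,\qquad \operatorname{pr}(\varepsilon\le0\mid x)=\tau,\qquad \|\beta^*\|_0\le s,\qquad \|\beta^*\|\le r_0. \tag{1}
$$
The master holds no data. All parties share a random seed that is independent of the data.

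A protocol has an arbitrary finite number of rounds. In each round the master broadcasts a binary string computed from the seed and the replies received so far. Each machine then replies with a string computed from the seed, its own data and the broadcasts so far. Machines do not hear one another. After the last round the master outputs $\hat\beta$.

Each string belongs to a prefix-free set determined by the seed, the earlier broadcasts and, for a reply, the sender's earlier replies. This set may consist of the empty string alone. The convention prevents silence from carrying information for free.

A *$(B,D)$-protocol* is one in which, on every input, each machine sends at most $B$ bits in total and the master broadcasts at most $D$ bits in total.

### 2.2 Pooled signed votes

Given a current estimate $\beta$, machines vote on the population score
$$
g=g(\beta)=E[\{\tau-\mathbf 1(y\le x^{\mathsf T}\beta)\}x].
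$$
For a unit vector $w$, a machine computes
$$
\xi=n^{-1/2}\sum_{i=1}^n\{\tau-\mathbf 1(y_i\le x_i^{\mathsf T}\beta)\}x_i^{\mathsf T}w
$$
and sends $\operatorname{sign}(\xi)\mathbf 1(|\xi|\ge\rho)$, which takes two bits. The threshold $\rho$ is drawn from the seed, independently for each vote, with density $\pi(u)=\{(e+u)\log^2(e+u)\}^{-1}$ on $[0,\infty)$. The master forms
$$
V=\frac{\operatorname{sign}(\xi)\mathbf 1(|\xi|\ge\rho)}{\sqrt n\,\pi(\rho)}. \tag{2}
$$
Integrating over $\rho$ gives $E(V)=w^{\mathsf T}g$ exactly, so no normal approximation is needed.

A *pool* is a set $I$ of $z$ coordinates with signs $\sigma_j\in\{-1,1\}$. Its sum is $S=\sum_{j\in I}\sigma_jg_j$. A vote on the pool uses $w=z^{-1/2}\sum_{j\in I}\sigma_je_j$, and $\sqrt z\,V$ is then unbiased for $S$.

### 2.3 Screening and estimation

Let $k$ be a large constant multiple of $s$. The following routine takes as input $\beta$, a resolution $\theta>0$ and an integer $\ell\ge1$ that controls the length of the broadcast.

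Append zero coordinates so that the dimension is a power of two less than $2p$, and let $T_1$ contain all coordinates. Let $G$ be the largest power of two not exceeding $B/2$, and let $h_0$ be a power of two of order $k$. For $i=1,2,\ldots$, while $p_i=|T_i|>h_0$, carry out three steps.

1. Use the seed to split $T_i$ uniformly at random into $G_i=\min(G,p_i)$ pools of size $z_i=p_i/G_i$, with independent random signs.
2. Take an odd number $R_i\asymp\ell+i$ of batches, each containing $\lceil C_1\{z_i/(n\theta^2)+L^2\}\rceil$ unused machines. Each of these machines votes on every pool. Estimate each pool sum by the median of its batch averages.
3. Broadcast the identities of the $h_i=\max(h_0,2^{-\ell-i}G_i)$ pools with the largest absolute estimates. Their union is $T_{i+1}$.

When $h_0$ coordinates remain, $\lceil C_1\{1/(n\theta^2)+L^2\}\rceil$ unused machines vote on each of them. The averages of (2) define $\hat g_j$ on these coordinates, and $\hat g_j=0$ elsewhere.

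The estimator starts at $\beta=0$ and repeats the following update $O(L)$ times. The master broadcasts $\beta$ and runs the routine. It keeps the $k$ entries of $\beta+\hat g/a_1$ that are largest in absolute value, where $a_1$ is the constant in Lemma A.1. It then projects onto the ball of radius $r_0$ and rounds each entry toward zero to a multiple of $1/(Nk)$. Appendix B gives the values of $(\theta,\ell)$ for each update. Every machine replies at most once, and there are $O(L^2)$ rounds.

## 3 Statistical theory

**Condition 1.** (a) Given $x$, the error has a density $f(\cdot\mid x)$ that is $l_0$-Lipschitz, is bounded by $f_u$, and satisfies $f(0\mid x)\ge f_l>0$. (b) For every unit vector $w$, $E(x^{\mathsf T}w)^2\ge\gamma>0$ and $E(x^{\mathsf T}w)^4\le\upsilon$.

Both parts follow from Conditions 1(a) and 1(b) of Chang et al. (2026). We do not need their sparsity condition on the inverse Hessian. On the other hand, (1) bounds the Euclidean norm of $\beta^*$, whereas they bound only the largest slope.

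We fix $f_l\le\phi_\tau(0)/2$, $\gamma\le1$, $\upsilon\ge3$ and $f_u,l_0,r_0\ge1$, so that the class includes the Gaussian linear model. Define
$$
\mathcal R(B,D)=\inf\sup E\|\hat\beta-\beta^*\|^2,\qquad \psi(B,D)=\frac sN\Big\{\log p+\frac pB\log\Big(2+\frac BD\Big)\Big\}.
$$
The infimum is over $(B,D)$-protocols, and the supremum is over distributions satisfying (1) and Condition 1. Throughout, $p$ exceeds a sufficiently large constant. In Proposition 1 and Theorems 1 and 2 we also assume $N\le p^\iota$ for a fixed $\iota>0$.

**Proposition 1.** *Suppose that (1) and Condition 1 hold and that $\|\beta\|\le r_0$. Fix $\eta\in(0,1)$. The constants in the routine can be chosen so that the following holds, with $C$ also depending on $\eta$. If $CkL\le B\le p$, then*
$$
E\|\hat g-g\|_{(2k)}^2\le\eta\|g\|^2+3k\theta^2.
$$
*The routine broadcasts at most $C(kL+2^{-\ell/2}B)$ bits. It uses at most*
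$$
C\Big\{\frac{\ell p/B+L}{n\theta^2}+(\ell+L)L^3\Big\}
$$
*machines, each of which sends at most $B$ bits.*

**Theorem 1.** *If $Cs\log p\le B\le p$, $D\ge Cs\log^2p$ and $M\ge C\log^5p$, the procedure of Section 2.3 is a $(B,D)$-protocol. Under (1) and Condition 1, it satisfies*
$$
E\|\hat\beta-\beta^*\|^2\le C\min\{1,\psi(B,D)\}.
$$

**Remark 1.** Theorem 1 holds for every $n\ge1$ and has no local remainder term. Pooling explains the logarithm. A machine votes on about $B$ pools, and the master can name about $D$ of them. An active pool must therefore outrank all but a fraction $D/B$ of the others, which takes a squared signal-to-noise ratio of order $\log(B/D)$. With votes on single coordinates, the same reasoning gives $\log(p/D)$.

The lower bound rests on a general search problem. Under a reference law $Q$, the machines hold independent data $(W_m,X_{m1},\ldots,X_{md})$, $m\in[M]$, and $X_{m1},\ldots,X_{md}$ are independent given $W_m$. Let $\Lambda_{mj}$ be a function of $(W_m,X_{mj})$ such that, for all real $a$,
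$$
|\Lambda_{mj}-1|\le\frac1{40},\qquad E_Q\big[e^{a(\Lambda_{mj}-1)}\mid W_m\big]\le e^{a^2v_m/2},\qquad E_Q(v_m)\le v, \tag{3}
$$
where $v_m>0$ is a function of $W_m$. These conditions imply $E_Q(\Lambda_{mj}\mid W_m)=1$. Let $P_j$ have density $\prod_m\Lambda_{mj}$ with respect to $Q$.

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $B,D\ge1$, and suppose that (3) holds with*
$$
vMB/d\le c_0\log(2+B/D).
$$
*If a $(B,D)$-protocol always outputs a set $\hat S\subseteq[d]$ of size at most $c_0d(2+B/D)^{-1/4}$, then $d^{-1}\sum_jP_j(j\in\hat S)\le1/2$.*

**Theorem 2.** *If $s\le\sqrt p$, $1\le B\le p$, $D\ge1$ and $MB\ge Cp\log^3p$, then*
$$
\mathcal R(B,D)\ge c\min\{1,\psi(B,D)\}.
$$
*The bound already holds for independent standard normal covariates and normal errors. If the conditions of Theorem 1 also hold, then $\mathcal R(B,D)\asymp\min\{1,\psi(B,D)\}$.*

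**Remark 2.** Suppose that both theorems apply and that $\psi(B,D)\le1$. With $B\asymp s\log p$, the minimax error is of order $p/(N\log p)$. The full-sample rate $s(\log p)/N$ is attained exactly when $(p/B)\log(2+B/D)\lesssim\log p$. If $D\le p^{1-\epsilon}$ for a fixed $\epsilon>0$, this requires $B\asymp p$. The smaller budget $B\asymp p/\log p$ suffices if and only if $D\gtrsim p/\log p$.

**Remark 3.** The minimax risk cannot increase with $M$. Theorem 2 therefore also gives $\mathcal R(B,D)\gtrsim\min\{1,s/(n\log^3p)\}$ when $MB<Cp\log^3p$. In this excluded range, no protocol improves on the single-machine rate by more than a power of $\log p$.

The last result shows that some lower restriction on $D$ is necessary in Theorem 1. It does not require $N\le p^\iota$.

**Theorem 3.** *Suppose that $s\ge2$, $2s\le B\le cp$ and*
$$
D+\log_2M\le\frac s{12}\log_2\frac pB.
$$
*Then*
$$
\mathcal R(B,D)\ge c\min\Big\{\frac{\log(p/B)}n,\frac1{s^2}\Big\}^2.
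$$
*The bound already holds when $x_2,\ldots,x_p$ are independent random signs.*

**Remark 4.** Let $Cs\log p\le B\le p^{1-\epsilon}$, and let $n\ge s^2\log p$ be at most polynomial in $p$. Consider a target error equal to a small multiple of $\{(\log p)/n\}^2$. With a broadcast of $Cs\log^2p$ bits, Theorem 1 reaches it using $O(spn/B)$ machines. With a broadcast of $(\epsilon s/24)\log_2p$ bits, every protocol needs more than $p^{\epsilon s/24}$ machines.

## 4 Discussion

The broadcast has two functions. It tells the machines which hyperplane to use when evaluating the quantile score, and it directs their votes toward promising coordinates. Theorem 3 shows that the first can require about $s\log(p/B)$ bits. Theorems 1 and 2 show that the second is worth a factor $\log(2+B/D)$.

Several questions remain. A factor $\log p$ separates the broadcast lengths in Theorems 1 and 3 when $B\le p^{1-\epsilon}$, and we do not claim that the floor in Theorem 3 is sharp. The procedure uses shared randomness, needs $s$ and the constants in (1) and Condition 1, and takes more rounds than the method of Chang et al. (2026). Finally, our master sends the same message to all machines. A separate feedback budget for each machine may lead to a different trade-off.

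## Appendix A. Proof of Proposition 1

### A.1 Auxiliary results

**Lemma A.1.** *There are constants $0<a_0\le a_1$ such that, whenever $\|\beta\|\le r_0$, we have $g(\beta)=-H_\beta(\beta-\beta^*)$ for a symmetric matrix $H_\beta$ with eigenvalues in $[a_0,a_1]$.*

*Proof.* Put $\delta=\beta-\beta^*$. Conditioning on $x$ gives the identity with $H_\beta=E(\bar fxx^{\mathsf T})$, where $\bar f=\int_0^1f(tx^{\mathsf T}\delta\mid x)\,dt$. We may take $a_1=f_u\upsilon^{1/2}$.

The density is at least $f_l/2$ on $[-u_0,u_0]$, where $u_0=f_l/(2l_0)$. For $K\ge u_0$, it follows that $\bar f\ge f_lu_0/(2K)$ when $|x^{\mathsf T}\delta|\le K$. For a unit vector $w$, the Cauchy–Schwarz and Markov inequalities give
$$
E\{(x^{\mathsf T}w)^2\mathbf 1(|x^{\mathsf T}\delta|>K)\}\le4\upsilon r_0^2/K^2.
$$
This is at most $\gamma/2$ for a large constant $K$, which proves the lower bound. $\square$

**Lemma A.2.** *If $\|\beta\|\le r_0$, the vote (2) satisfies $E(V^2)\le C\{n^{-1}+L^2(w^{\mathsf T}g)^2\}$.*

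*Proof.* Let $H(u)=(e+u)^2\log^2(e+u)$. Then
$$
nE(V^2\mid\xi)=\int_0^{|\xi|}\frac{du}{\pi(u)}\le H(|\xi|)\le C\{H(|\xi-E\xi|)+H(|E\xi|)\}.
$$
Condition 1(b) gives $E(\xi-E\xi)^4\le C$, so the first term has bounded mean. Also $|E\xi|=\sqrt n|w^{\mathsf T}g|\le C\sqrt n$ and $n\le p^\iota$. Hence $H(|E\xi|)\le C\{1+L^2(E\xi)^2\}$. $\square$

### A.2 Accuracy

Let $h_0$ be the smallest power of two that is at least $2048k/\eta$. The assumption on $B$ ensures $G\ge2h_0$. Each stage at least halves $p_i$, so there are at most $\log_2(2p)$ stages.

Call a pool *misestimated* if its estimate differs from its sum $S$ by more than $(\theta+|S|)/8$. Condition on the pools and signs. By Lemma A.2 and Chebyshev's inequality, a batch average has such an error with probability at most $1/8$ when $C_1$ is large. The median therefore has such an error with probability at most $2^{-R_i/2}$. Choose $R_i\asymp\ell+i$ so that this is at most $\epsilon_i=(\eta/32)2^{-\ell-2i}$.

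Put $\lambda^2=\theta^2+\eta\|g\|^2/(8k)$, so that $\|g\|^2/\lambda^2\le8k/\eta$. Fix $j$ with $|g_j|\ge\lambda$, and condition on a set $T_i$ containing $j$. Consider three events.

(i) The pool containing $j$ has $|S|<\lambda/2$.

(ii) The sum of $S^2$ over all pools exceeds $2\|g\|^2$.

(iii) The pool containing $j$ is misestimated, or at least $h_i/2$ pools are misestimated.

Events (i) and (ii) cannot occur when the pools are singletons. Otherwise, two given coordinates share a pool with probability at most $1/G$. The other coordinates in the pool of $j$ then contribute a sum with second moment at most $\|g\|^2/G$. Thus (i) has probability at most $32k/(\eta G)$.

The sum in (ii) has mean at most $\|g\|^2$ and variance at most $2\|g\|^4/G$. Thus (ii) has probability at most $2/G$. By Markov's inequality, (iii) has probability at most $\epsilon_i(1+2G_i/h_i)\le(\eta/8)2^{-i}$.

Suppose that none of these events occurs. The pool of $j$ has absolute estimate at least $5\lambda/16$. A correctly estimated pool with $|S|\le\lambda/8$ has absolute estimate at most $17\lambda/64$, which is smaller. At most $128\|g\|^2/\lambda^2\le h_0/2$ pools have $|S|>\lambda/8$, and fewer than $h_i/2$ are misestimated. Hence $j\in T_{i+1}$.

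Summing over stages and using $G\ge CkL/4$ shows that $j$ is lost with probability at most $\eta/4$. If $T$ is the final set, it follows that
$$
E\|g_{T^c}\|_{(2k)}^2\le2k\lambda^2+\eta\|g\|^2/4=2k\theta^2+\eta\|g\|^2/2.
$$
For large $C_1$, Lemma A.2 gives $E\|(\hat g-g)_T\|^2\le k\theta^2+\eta\|g\|^2/2$. Adding the two bounds proves the accuracy claim.

### A.3 Costs

A machine sends at most $2G\le B$ bits. Stage $i$ broadcasts at most $Ch_i\log_2(G_i/h_i)$ bits. Since $G_i/h_i=p_i/p_{i+1}$, the stages with $h_i=h_0$ cost at most $Ch_0L$ bits together. The other stages cost at most $CG\sum_i(\ell+i)2^{-\ell-i}\le C2^{-\ell/2}B$ bits.

For the number of machines, note first that $\sum_iR_i\le C(\ell+L)L$. If $z_i>1$, then $z_i\le C2^{-i}p/B$, so these stages contribute at most $C\ell p/B$ to $\sum_iR_iz_i$. Every stage with $z_i=1$, except the last, divides $p_i$ by $2^{\ell+i}$. The stages with $z_i=1$ therefore contribute at most $C(\ell+L)$. Substituting the batch sizes and using $B\le p$ completes the proof. $\square$

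## Appendix B. Proof of Theorem 1

We begin with a standard thresholding bound (compare Shen and Li, 2018). Let $I$ index the $k$ entries of a vector $b$ that are largest in absolute value, and let $S=\operatorname{supp}(\beta^*)$. No entry in $S\setminus I$ exceeds an entry in $I\setminus S$ in absolute value. Hence $\|b_{S\setminus I}\|^2\le\{s/(k-s)\}\|b_{I\setminus S}\|^2$. Since $b_I-\beta^*=(b-\beta^*)_{I\cup S}-b_{S\setminus I}$, we obtain
$$
\|b_I-\beta^*\|\le\big[1+\{s/(k-s)\}^{1/2}\big]\|b-\beta^*\|_{(2k)}.
$$

Apply this to $b=\beta+\hat g/a_1$, and put $a=a_0/a_1$. Projection does not increase the error, and rounding adds at most $1/N$. Let $\Delta$ and $\Delta^+$ be the root mean squared errors before and after an update. Because each update uses new machines, Lemma A.1 and Proposition 1 give
$$
\Delta^+\le\big[1+\{s/(k-s)\}^{1/2}\big]\big\{(1-a+\sqrt\eta)\Delta+\sqrt{3k}\,\theta/a_1\big\}+1/N.
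$$
Choose the constants $k/s$ and $\eta$ so that this implies $\Delta^+\le\varrho\Delta+C\sqrt s\,\theta+1/N$, where $\varrho=1-a/2$.

Number the updates backwards as $u=U,\ldots,1$, where $U\le CL$ and $\varrho^U\le1/N$. Update $u$ uses $\theta_u=\varrho^{-(u-1)/2}\theta_*$ and $\ell_u=\ell_*+u$, where
$$
\ell_*=\big\lceil2\log_2\{C_2(2+B/D)\}\big\rceil,\qquad \theta_*^2=\frac{C_2}N\Big(\frac{\ell_*p}B+L\Big).
$$
Iterating the recursion bounds the final root mean squared error by $C\sqrt s\,\theta_*$. The mean squared error is therefore at most $C\psi(B,D)$. It is also at most $4r_0^2$.

Each iterate can be encoded in $CkL$ bits. By Proposition 1, the total broadcast is at most $CsL^2+C2^{-\ell_*/2}B$. The total number of machines is at most
$$
C\sum_{u\ge1}\varrho^{u-1}\frac{(\ell_*+u)p/B+L}{n\theta_*^2}+CL^5\le\frac{CM}{C_2}+CL^5.
$$
Choose $C_2$ large, and then choose the constants in the theorem large. The two totals are then at most $D$ and $M$. $\square$

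## Appendix C. Proof of Proposition 2

To succeed, a protocol must concentrate its information on the true coordinate. We detect such concentration using a random subset of the machines, called monitors. Once the broadcasts are fixed, the monitors are independent of all other machines. This lets us bound the effect of the broadcast by a maximum of $2^D$ martingales.

### C.1 Preliminaries

Fix the seed. Order the replies by round and then by machine, and index them by $t=1,\ldots,T$. Let $\Omega$ be the sequence of broadcasts. It has at most $2^D$ possible values $\omega$. Put
$$
\kappa=\max\{1,\log(B/D)/1400\},\qquad A_0=e^{350},\qquad A=e^{350\kappa}.
$$

For the analysis only, give each machine an independent uniform mark in $[0,1]$. Machines with marks at most $1/\kappa$ are *monitors*. List the others as $m_1,\ldots,m_r$ in increasing order of their marks. Let $\mathcal G_t$ be generated by the marks, $W_1,\ldots,W_M$ and the first $t$ replies.

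For fixed $\omega$, let $u^\omega_{mj}(t)$ be the conditional $Q$-mean of $\Lambda_{mj}$ given $W_m$ and the replies that machine $m$ would send up to time $t$ on hearing $\omega$. This is a function of the data of machine $m$ alone. Write $u_{mj}=u^\Omega_{mj}$.

A given sequence of replies determines the broadcasts. It occurs exactly when every machine, hearing those broadcasts, produces its own part of the sequence. This is a product event across machines, so for every $I\subseteq[M]$,
$$
E_Q\Big(\prod_{m\in I}\Lambda_{mj}\Bigm|\mathcal G_t\Big)=\prod_{m\in I}u_{mj}(t). \tag{4}
$$
In particular, $\prod_mu_{mj}(t)$ is the density of $P_j$ on $\mathcal G_t$. At each time, only the factor of the machine that replies can change.

Define $q_{mj}(t)=\sum_{t'\le t}\{u_{mj}(t')-u_{mj}(t'-1)\}^2$ and the stopping times
$$
\nu_j=\min\Big\{t:\sum_{m\text{ monitor}}q_{mj}(t)\ge\tfrac12\Big\},\qquad \nu_j'=\min\Big\{t:\sum_{m=1}^Mq_{mj}(t)\ge\kappa\Big\},
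$$
with $\min\emptyset=\infty$. Let $\Gamma_{j,i}(t)$ be the product of $u_{mj}(t)$ over the monitors and $m_1,\ldots,m_i$.

### C.2 The information budget under $Q$

Let $\pi_m$ be the conditional probability, given $W_m$, of the set of data values of machine $m$ that agree with its final replies. Let $a$ be the vector with entries $u_{mj}(T)-1$. Apply Jensen's inequality on that set to $\exp\{\sum_ja_j(\Lambda_{mj}-1)/v_m\}$, and use (3). This gives
$$
\|a\|^2/v_m\le\|a\|^2/(2v_m)+\log(1/\pi_m).
$$

The number $\pi_m$ is the product of the conditional probabilities of the successive replies of machine $m$. The entropy of a prefix-free message is at most its expected length. Hence $E_Q\{\log(1/\pi_m)\mid\mathcal G_0\}\le B$. Orthogonality of martingale increments now yields $\sum_jE_Q\{q_{mj}(T)\}\le2vB$. Since the marks are independent of the data, Markov's inequality gives
$$
\sum_jQ(\nu_j<\infty)\le4vMB/\kappa. \tag{5}
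$$

### C.3 Likelihood ratios under $P_j$

Fix $j$ and omit it from the notation. Put $\eta=1/40$ and $b_m=1-1/u_m$. By (4), $b_m$ is a $P_j$-martingale starting at zero. It satisfies $|b_m|\le4\eta/3$, and its squared increments are within a factor four of those of $u_m$. Different machines move at different times. Thus, for a stopping time $\sigma\le T$ and a set $I$ determined by the marks,
$$
E_j\Big\{\sum_{m\in I}b_m(\sigma)\Big\}^2=E_j\sum_{m\in I}b_m(\sigma)^2\le4E_j\sum_{m\in I}q_m(\sigma). \tag{6}
$$

We first show that the monitors rarely stop too late. The bound on $b_m$ gives $E_j\{q_m(T)-q_m(t-1)\mid\mathcal G_t\}\le12\eta^2$. Moreover,
$$
q_m(\sigma)^2\le2\sum_{t\le\sigma}\{q_m(t)-q_m(t-1)\}\{q_m(T)-q_m(t-1)\}.
$$
Taking $\sigma=\nu'\wedge T$ and summing over $m$, we obtain
$$
E_j\sum_mq_m(\nu'\wedge T)^2\le24\eta^2(\kappa+4\eta^2)\le30\eta^2\kappa.
$$
Condition on the data, and suppose that $\nu'<\infty$. The sum of $q_m(\nu')$ over the monitors has mean at least one and variance at most $\kappa^{-1}\sum_mq_m(\nu')^2$. Chebyshev's inequality therefore gives
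$$
P_j(\nu'<\nu)\le120\eta^2<0.1. \tag{7}
$$

Now take $\sigma=\nu\wedge\nu'\wedge T$, and evaluate all processes at $\sigma$. The sum of $q_m$ is at most one over the monitors and at most $2\kappa$ over all machines. Since $\log u_m\le b_m+b_m^2$, (6) gives $E_j(\log\Gamma_0)_+\le6$.

Given the data and the set of monitors, the remaining marks are independent and uniform on $(1/\kappa,1]$. Symmetrization of their weighted empirical distribution function, followed by Doob's inequality, shows that
$$
E\Big(\max_i\Big|\sum_{i'\le i}b_{m_{i'}}\Big|\ \Bigm|\ \text{data, monitors}\Big)\le\Big|\sum_ib_{m_i}\Big|+4\Big(\sum_ib_{m_i}^2\Big)^{1/2}.
$$
By (6), $E_j\max_i(\log\Gamma_i)_+\le6+5\sqrt{8\kappa}+8\kappa\le29\kappa$. Markov's inequality gives
$$
P_j\Big\{\Gamma_0(\sigma)>A_0\ \text{ or }\ \max_i\Gamma_i(\sigma)>A\Big\}\le\frac{6+29}{350}=0.1. \tag{8}
$$

### C.4 The effect of the broadcast

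Let $\mathcal E_j$ be the event that $\nu_j<\infty$, $\Gamma_{j,0}(\nu_j)\le A_0$ and $\max_i\Gamma_{j,i}(\nu_j)\le A$. Define weights in $[0,A]$ by
$$
w_{ji}=\Gamma_{j,i-1}(\nu_j)\,\mathbf 1\Big\{\nu_j<\infty,\ \Gamma_{j,0}(\nu_j)\le A_0,\ \max_{i'<i}\Gamma_{j,i'}(\nu_j)\le A\Big\}.
$$
Telescope the nonnegative sequence $\Gamma_{j,i}(\nu_j)$ in $i$, stopping when it first exceeds $A$. This gives
$$
\Gamma_{j,r}(\nu_j)\mathbf 1(\mathcal E_j)\le A_0\mathbf 1(\nu_j<\infty)+\sum_iw_{ji}\{u_{m_ij}(\nu_j)-1\}.
$$

The left side has $Q$-mean $P_j(\mathcal E_j)$. The weight $w_{ji}$ is $\mathcal G_{\nu_j}$-measurable. By (4), replacing $u_{m_ij}(\nu_j)$ by $\Lambda_{m_ij}$ therefore leaves the mean of the right side unchanged. Consequently,
$$
\sum_jP_j(\mathcal E_j)\le A_0\sum_jQ(\nu_j<\infty)+E_Q\max_\omega H^\omega,\qquad H^\omega=\sum_i\sum_jw_{ji}^\omega(\Lambda_{m_ij}-1).
$$
Here $w_{ji}^\omega$ is defined like $w_{ji}$, using $u^\omega$ throughout, including in the stopping time.

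For fixed $\omega$, that stopping time depends only on the monitors' data. Thus $w_{ji}^\omega$ depends only on the data of the monitors and of $m_1,\ldots,m_{i-1}$. Given $\mathcal G_0$, the variable $H^\omega$ is therefore a sum of martingale differences indexed by $i$. By (3), it is sub-Gaussian with variance parameter $A^2d\sum_mv_m$. The expected maximum of at most $2^D$ such variables is at most $A(2dvMD)^{1/2}$. Together with (5), this gives
$$
\frac1d\sum_jP_j(\mathcal E_j)\le\frac{4A_0vMB}{\kappa d}+A\Big(\frac{2vMD}d\Big)^{1/2}\mathbf 1(\kappa>1).
$$
The indicator appears because every machine is a monitor when $\kappa=1$.

By assumption, $vMB/d\le Cc_0\kappa$. If $\kappa>1$, then $D/B=A^{-4}$. The right side is therefore at most $0.1$ when $c_0$ is small.

### C.5 Conclusion

Outside $\mathcal E_j$ and the events in (7) and (8), we have $\nu_j=\infty$ and $\prod_mu_{mj}(T)\le A$. Changing measure on this event gives
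$$
\frac1d\sum_jP_j(j\in\hat S)\le0.3+\frac AdE_Q|\hat S|.
$$
Since $A\le A_0(2+B/D)^{1/4}$, the last term is at most $A_0c_0$. This is at most $0.2$ for small $c_0$. $\square$

## Appendix D. Proof of Theorem 2

### D.1 Reduction to one hidden coordinate

Let $x_2,\ldots,x_p$ be independent standard normal variables, and let $\varepsilon\sim\Phi_\tau$ be independent of them. Take $\beta^*=\theta\sum_{j\in S}e_j$, where $S$ is a uniform $s$-subset of $\{2,\ldots,p\}$ and $s\theta^2\le1$.

Projecting $\hat\beta$ onto the ball of radius $\theta\sqrt s$ cannot increase the loss. After this projection, $\hat S=\{j:\hat\beta_j\ge\theta/2\}$ has at most $4s$ elements. If $J$ is uniform on $S$, then
$$
E\|\hat\beta-\beta^*\|^2\ge(s\theta^2/4)\operatorname{pr}(J\notin\hat S). \tag{9}
$$

Condition on $S'=S\setminus\{J\}$. The index $J$ is then uniform on $d=p-s$ candidates. Let $X_{mj}\in\mathbb R^n$ be the column of candidate $j$ on machine $m$. Let $W_m$ contain the columns in $S'$ and the vector $w_m$ with entries $y_i-\theta\sum_{j\in S'}x_{ij}+\Phi^{-1}(\tau)$.

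Under $Q$, let $w_m\sim N\{0,(1+\theta^2)I_n\}$ be independent of all columns. When $J=j$, the local likelihood ratio with respect to $Q$ is
$$
\Lambda^0_{mj}=(1+\theta^2)^{n/2}\exp\Big\{-\frac{\|w_m-\theta X_{mj}\|^2}2+\frac{\|w_m\|^2}{2(1+\theta^2)}\Big\}.
$$
It has conditional mean one given $W_m$. For $a^2\theta^2<1$, a Gaussian integral gives
$$
E_Q(\Lambda^0_{mj})^{1+a}=(1+\theta^2)^{na/2}\Big(1-\frac{a^2\theta^2}{1+\theta^2}\Big)^{-n/2}. \tag{10}
$$
The same integral gives $E_Q(\Lambda^0_{mj})^2=(1+\theta^2)^n$ for every $\theta$.

### D.2 The full-sample term

Take $\theta^2=\min\{1/s,L/(4N)\}$. The Cauchy–Schwarz inequality gives
$$
\operatorname{pr}(J\in\hat S)\le(1+\theta^2)^{N/2}(4s/d)^{1/2}\le1/2,
$$
because $s\le\sqrt p$ and $p$ is large. By (9), the risk is at least $c\min(1,sL/N)$.

### D.3 The communication term

Take $\theta^2=\min\{1/s,\ c_1p\log(2+B/D)/(NB)\}$, and put $\mu=\theta\sqrt n$. The assumption on $MB$ makes $\mu L$ smaller than any prescribed constant.

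Let $\bar\Lambda_{mj}$ be $\Lambda^0_{mj}$ clipped to $[1-1/80,1+1/80]$, and set
$$
\Lambda_{mj}=1+\bar\Lambda_{mj}-E_Q(\bar\Lambda_{mj}\mid W_m).
$$
The gradient of $\Lambda^0_{mj}$ in $X_{mj}$ is $\theta(w_m-\theta X_{mj})\Lambda^0_{mj}$. Where clipping is inactive, the formula for $\Lambda^0_{mj}$ shows that $\|w_m-\theta X_{mj}\|^2\le\|w_m\|^2+3$. Thus $\Lambda_{mj}$ is Lipschitz in $X_{mj}$, with squared constant at most $v_m=4\theta^2(\|w_m\|^2+3)$. Gaussian concentration for Lipschitz functions gives (3) with $v=20\mu^2$.

For $a=\pm1/(2\mu)$, the moments in (10) are bounded by an absolute constant. Clipping therefore occurs with probability at most $Ce^{-c/\mu}$. The Cauchy–Schwarz inequality gives $E_Q|\Lambda_{mj}-\Lambda^0_{mj}|\le Ce^{-c/\mu}$. Since $M\le p^\iota$, replacing $\Lambda^0$ by $\Lambda$ on all machines changes the law of the data by at most $1/4$ in total variation.

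For small $c_1$, we have $vMB/d\le c_0\log(2+B/D)$. Also $4s\le c_0d(2+B/D)^{-1/4}$ for large $p$. Proposition 2 gives $\operatorname{pr}(J\in\hat S)\le3/4$, so (9) bounds the risk below by $s\theta^2/16$. Combining this with Section D.2 proves the theorem. $\square$

## Appendix E. Proof of Theorem 3

### E.1 A parity inside the conditional distribution

Put $k=s-1$, and choose $k$ disjoint blocks of $q=\lfloor(p-2)/k\rfloor$ coordinates from $\{3,\ldots,p\}$. Let $J=(J_1,\ldots,J_k)$ select one coordinate from each block. Let $x_2,\ldots,x_p$ be independent random signs, and define
$$
\theta^2=\min\Big\{\frac{c_1\log(p/B)}n,\frac1{s^2}\Big\},\qquad t=c_2\theta^2,\qquad Z_J=\theta\sum_lx_{J_l},\qquad \chi_J=\prod_lx_{J_l}.
$$
Then $|Z_J|\le1$.

Fix a smooth function $\zeta$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Set $b(y)=\zeta(y)\cos\{\pi(y-k\theta)/(2\theta)\}$. Since $(k\theta-Z_J)/(2\theta)$ is the number of negative signs among the $x_{J_l}$,
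$$
\chi_Jb(Z_J+v)=\cos\{\pi v/(2\theta)\}\qquad(|v|\le1).
$$
For $|v|\le t$, put $a(v)=\{\Phi_\tau(v)-\tau\}/\cos\{\pi v/(2\theta)\}$. Define two laws $P_J^\pm$ by
$$
P_J^\pm(y\le u\mid x)=\Phi_\tau(u-Z_J)-a(\pm tx_2)\chi_Jb(u). \tag{11}
$$

We have $|a|\le Ct$, and hence $|ab'|\le Cc_2\theta$ and $|ab''|\le Cc_2$. On the support of $b$, the density $\phi_\tau(u-Z_J)$ is bounded away from zero. For small $c_2$, (11) is therefore a distribution function satisfying Condition 1. It equals $\tau$ at $u=Z_J\pm tx_2$. Thus (1) holds with $\beta^*=\theta\sum_le_{J_l}\pm te_2$.

Let $Q$ be the law under which $y\sim\Phi_\tau$ is independent of $x$. Let $\Delta_J$ be the difference between the densities of $(P_J^+)^n$ and $(P_J^-)^n$ with respect to $Q^n$. Write $E_l$ for averaging over column $J_l$. Averaging over $x_{J_l}$ removes the last term of (11), separately for each observation. Hence
$$
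E_l\Delta_J=0\qquad(l=1,\ldots,k). \tag{12}
$$

For one observation, the chi-squared divergence of $P_J^\pm$ from $Q$ is at most $2E(e^{Z_J^2}-1)+C\theta^2\le Cs\theta^2$. For small $c_1$, it follows that $E\Delta_J^2\le4(p/B)^{k/20}$. Here and in Section E.2, expectations and norms refer to $Q^n$.

### E.2 One machine

We claim that, for every partition $\mathcal C$ of the local sample space into at most $2^B$ sets,
$$
q^{-k}\sum_J\sum_{K\in\mathcal C}|E(\Delta_J\mathbf 1_K)|\le(B/p)^{s/12}. \tag{13}
$$

Let $A=(p/B)^{k/4}$ and $\Pi=\prod_l(I-E_l)$. By (12), $\Delta_J=\Delta_J'+\Delta_J''$, where
$$
\Delta_J'=\Pi\{\Delta_J\mathbf 1(|\Delta_J|\le A)\},\qquad \Delta_J''=\Pi\{\Delta_J\mathbf 1(|\Delta_J|>A)\}.
$$
The second part satisfies $E|\Delta_J''|\le2^kE(\Delta_J^2)/A\le4\cdot2^k(B/p)^{k/5}$. The first satisfies $|\Delta_J'|\le2^kA$ and $E_l\Delta_J'=0$ for every $l$.

For $K\in\mathcal C$, let $U_K=\sum_J\operatorname{sign}\{E(\Delta_J'\mathbf 1_K)\}\Delta_J'$. We use the inequality of Rio (2009, Theorem 2.1): for martingale differences $Y_i$ and $\lambda\ge2$,
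$$
\Big\|\sum_iY_i\Big\|_{L^\lambda}^2\le(\lambda-1)\sum_i\|Y_i\|_{L^\lambda}^2.
$$
Group the terms of $U_K$ by the value of $J_1$. Given all variables outside the first block, these groups are independent and centered. Apply the inequality, and repeat within each group for $J_2,\ldots,J_k$. This gives $\|U_K\|_{L^\lambda}\le(\lambda q)^{k/2}2^kA$.

Take $\lambda=B/k\ge2$. Since $kq\ge p/2$,
$$
q^{-k}\sum_KE(U_K\mathbf 1_K)\le q^{-k}E\max_K|U_K|\le2^{B/\lambda}(\lambda/q)^{k/2}2^kA\le C^k(B/p)^{k/4}.
$$
When $B/p$ is below a small constant, the two parts together contribute at most $(B/p)^{k/6}$. Since $k\ge s/2$, this proves (13).

### E.3 The whole protocol

Fix the seed. For each possible broadcast sequence $\omega$, the replies of machine $m$ define a partition $\mathcal C_m^\omega$ with at most $2^B$ sets.

Change the machines from $P_J^-$ to $P_J^+$ one at a time. As in Section C.1, the probability of a transcript is a product with one factor for each machine. For fixed $\omega$ and fixed replies of machine $m$, the products of the other factors sum to at most one. Changing machine $m$ therefore moves the law of the transcript by at most
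$$
\frac12\sum_\omega\sum_{K\in\mathcal C_m^\omega}|E(\Delta_J\mathbf 1_K)|
$$
in total variation.

Sum over $m$, and average over $J$ and the seed. By (13), the average total variation distance between the two transcript laws is at most
$$
\tfrac12M2^D(B/p)^{s/12}\le\tfrac12.
$$
Since $(\hat\beta_2-t)^2+(\hat\beta_2+t)^2\ge2t^2$, the risk averaged over $J$ and the two signs is at least $t^2/2$. This is the stated bound. $\square$
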